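# The optimal sample-complexity exponent for learning bosonic displacement processes with limited entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without entanglement, learning a random displacement process on $M$ bosonic modes takes exponentially many samples. We determine the exponent for every amount of entanglement, measured by Schmidt rank. The task is to estimate the characteristic function of an arbitrary process to error $\epsilon<1/4$ at a point $|\beta|^2\le\kappa M$ revealed after the measurements. Schemes may be adaptive and use unlimited energy, but keep only classical data between samples. With Schmidt rank $e^{SM}$ per sample, at fixed $\kappa$ and $S$, the optimal cost is $\epsilon^{-2}e^{M\Phi(\kappa,S)}$ up to polynomial factors in $M$, for an explicit positive function $\Phi$. The matching scheme acts jointly on all time bins. For polynomial cost, $(1+o(1))M\log_2M$ ebits per sample are necessary and sufficient. We also find the optimal exponent when the resource is pure two-mode squeezed light. It is strictly smaller than that of the standard Bell-measurement estimator.

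---

Entanglement with a quantum memory can reduce the cost of learning a physical system exponentially [1]. Oh *et al.* [2] proved this for random displacement channels. Liu *et al.* [3] observed the advantage with about 5 dB of two-mode squeezing and extended the lower bound to processes that unfold in time. Their main theorem (Theorem 3 of Ref. [3]) concerns $n$ time bins of $m$ modes each. For $M=mn\ge8$ and $\epsilon\le0.24$, it says that an entanglement-free scheme needs
$$N\ge0.01\,\epsilon^{-2}(1+1.98\kappa)^{M}\tag{1}$$
samples, even if it adapts from one bin to the next. This bound does not apply once the learner has any entanglement.

For Pauli channels, trade-offs between memory size and sample complexity are known [4,5]. Recent bosonic bounds treat single-mode sensing [6], a prescribed Fourier component under an energy budget [7], and general channels with limited parallel access [8]. To our knowledge, none of them determines the multimode exponent at a given entanglement.

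Here we extend Eq. (1) to every Schmidt rank and sharpen it until it matches an explicit scheme.

*Context.*—In each use, the process draws $\alpha\in\mathbb C^M$ from an unknown distribution and displaces the modes by $\alpha$, bin by bin. After $N$ uses the learner receives $\beta$ with $|\beta|^2\le\kappa M$. It must estimate the characteristic function $\lambda(\beta)$ to error $\epsilon$ with probability at least $2/3$, whatever the process.

We divide the learner into a source, which feeds the process, and a receiver, which collects the output. They may communicate classically at any time, and for each sample they share one entangled state. As in Refs. [2,3], only classical data pass between samples. A shared state of Schmidt rank $e^{SM}$ covers every probe whose memory has at most that dimension. The schemes of Eq. (1) all have $S=0$.

*Learning with limited entanglement.*—Let $g(x)=(x+1)\log(x+1)-x\log x$, and define $\bar n$ and $r$ by
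$$S=g(\bar n),\qquad \bar n=\sinh^2r .$$
Thus $r$ is the squeezing of a two-mode squeezed vacuum (TMSV) with entanglement entropy $S$. For all $M$ and $\epsilon<1/4$, we prove
$$N\ge\tfrac1{96}\,\epsilon^{-2}\,(1+2\kappa e^{-2r})^M.\tag{2}$$
The case $r=0$ implies Eq. (1). Any fixed number of ebits per mode leaves the cost exponential.

To state the optimal exponent, put, for $0\le q<1$,
$$\nu_q=\frac{1-q}{1+q},\qquad I_S(q)=-\log(1-q^2)-2\bar n\log q-S,$$
with $0\log0=0$. The quantity $I_S(q)$ is a relative entropy of two thermal states. It is nonnegative and vanishes only at $q=\tanh r$, where $\nu_q=e^{-2r}$. Define
$$\Phi(\kappa,S)=\max_{0\le q<1}\{\phi(\kappa\nu_q)-2I_S(q)\},\qquad
\phi(u)=\begin{cases}2u,&u\le\frac12,\\ \log(2eu),&u\ge\frac12.\end{cases}\tag{3}$$
Then the optimal number of samples obeys
$$\frac{e^{M\Phi(\kappa,S)}}{131\sqrt M\,\epsilon^2}\ \le\ N\ \le\ C_{\kappa,S}\,M^3\,\frac{e^{M\Phi(\kappa,S)}}{\epsilon^2}.\tag{4}$$
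The matching scheme is nonadaptive. Its probe is maximally entangled on the states below a total photon-number cutoff, and for large $\kappa$ it is also squeezed along random directions.

*Squeezed light as the resource.*—A TMSV has infinite Schmidt rank and needs a separate argument. Given $M$ pure TMSV pairs of squeezing $r>0$ per sample, with arbitrary local processing, the optimal exponent is
$$\Phi^{\rm sq}(\kappa,r)=\inf_{S'\ge g(\sinh^2r)}\{\Phi(\kappa,S')+I_{S'}(\tanh r)\}.\tag{5}$$
The Bell-measurement estimator of Refs. [2,3] has exponent $2u$, where $u=\kappa e^{-2r}$. We show that $\Phi^{\rm sq}<2u$ always, and that $\Phi^{\rm sq}\ge2u(1-u)$ if $u\le1/2$. Take $\kappa=0.2$ and $e^{-2r}=1/3$, close to the values in Ref. [3]. Then no use of the same pure states lowers the Bell exponent by as much as 7%.

*Method and earlier work.*—We use the three-peak testing game of Refs. [2,3] and reduce it to a weighted Young inequality for operators of bounded rank. Unweighted cases of that inequality go back to Lieb [9] and to Klein and Russo [10]. Related sharp Schatten-norm inequalities have appeared recently [11], and we claim no priority for the inequality itself. We give a direct proof of the form we need. It grew out of Lieb's doubling argument [12] and the complex second variations of Gour, Friedland and Kemp [13]. Second variations at a regularized extremizer are also used in Ref. [14].

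*Outlook.*—Like Eq. (1), our lower bounds are worst-case statements proved with broad displacement distributions. Concentrated distributions can be much easier to learn [15], so our bounds do not directly certify the fixed-width test performed in Ref. [3]. The upper bounds assume lossless operations that may be joint across time bins. Finding the corresponding exponents under loss, or with quantum memory kept between samples, is a natural next step.

---

# Supplementary Material

## I. Preliminaries

Logarithms are natural, $\hat n$ is the total photon number, and $\|\cdot\|_p$ is the Schatten norm. On $\mathbb C^M$, $d\alpha$ is Lebesgue measure divided by $\pi^M$. "The ball" is $\{|\beta|^2\le\kappa M\}$. We write
$$D(\alpha)=e^{\sum_j(\alpha_ja_j^\dagger-\bar\alpha_ja_j)},\qquad \tau_\gamma K=D(\gamma)KD(\gamma)^\dagger,\qquad e_\beta(\alpha)=e^{\alpha^\dagger\beta-\beta^\dagger\alpha}.$$

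**Definition 1** (Process). An $(m,n)$-mode random displacement process draws $\alpha=(\alpha^1,\dots,\alpha^n)\in\mathbb C^{M}$, $M=mn$, independently in each use, and applies $D(\alpha^t)$ in bin $t$. Its characteristic function is $\lambda(\beta)=\mathbb E\,e_\beta(\alpha)$.

**Definition 2** (Scheme). A $\Psi$-assisted scheme has $N$ rounds, each with one use of the process and a fresh copy of a pure state $\Psi$ shared by source and receiver. Within a round, the parties may use arbitrary local operations, local quantum memory and two-way classical communication, also between bins. Only classical data pass between rounds. The scheme *succeeds* if, for every process and every $\beta$ in the ball, given after the last round, its estimate satisfies $|\tilde\lambda(\beta)-\lambda(\beta)|\le\epsilon$ with probability at least $2/3$.

As in Ref. [3], we write outcomes as discrete. For continuous outcomes with Kraus densities, sums become integrals.

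**Theorem 1.** *Let $m,n\ge1$, $\kappa>0$, $S\ge0$ and $0<\epsilon<1/4$. Let $\Psi$ be maximally entangled with Schmidt rank $\lfloor e^{SM}\rfloor$. The least $N$ for which a $\Psi$-assisted scheme succeeds satisfies Eqs. (2) and (4), with $C_{\kappa,S}$ depending only on $\kappa$ and $S$.*

**Corollary.** *Fix $\kappa>0$ and $0<\epsilon<1/4$, and let $S$ depend on $M$. A cost polynomial in $M$ requires $S\ge\log M-\log\log M-O(1)$. Conversely, $\lceil12\epsilon^{-2}\rceil$ samples suffice for $S=g(64\kappa M)=\log M+O(1)$.*

**Theorem 2.** *Fix $\kappa,r>0$ and $0<\epsilon<1/4$. Let $\Psi$ consist of $M$ TMSV pairs of squeezing $r$. The least successful $N$ satisfies $M^{-1}\log N\to\Phi^{\rm sq}(\kappa,r)$ as $M\to\infty$. With $u=\kappa e^{-2r}$, we have $\Phi^{\rm sq}<2u$, and $\Phi^{\rm sq}\ge2u(1-u)$ if $u\le1/2$.*

For a trace-class operator $K$, define
$$P_K(\alpha)=|\operatorname{Tr}K^\dagger D(\alpha)|^2,\qquad G_K(\gamma)=\operatorname{Tr}[K^\dagger\tau_\gamma K]=\int P_K(\alpha)e_\gamma(\alpha)\,d\alpha.\tag{S1}$$
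The last equality is Plancherel's identity for displacement operators. We use two standard Gaussian traces:
$$\operatorname{Tr}[q^{\hat n}D(\gamma)q^{\hat n}D(\beta)^\dagger]=(1-q^2)^{-M}\exp\Big(-\frac{|\beta-\gamma|^2}{4\nu_q}-\frac{\nu_q|\beta+\gamma|^2}4\Big),\tag{S2}$$
$$\operatorname{Tr}[u^{\hat n}\tau_\beta(v^{\hat n})]=(1-uv)^{-M}\exp\Big(-|\beta|^2\frac{(1-u)(1-v)}{1-uv}\Big).\tag{S3}$$
The projector $\Pi_\ell$ onto $\hat n\le\ell$ has rank $\binom{\ell+M}M\le e^{Mg(\ell/M)}$.

## II. Learning displacement processes

**Lemma 1** (Estimator). *Suppose that in each round, independently and with the same law, the parties obtain a known state $\sum_jk_j|f_j\rangle|j\rangle$ of finite Schmidt rank, or discard the round. Put $K=\sum_jk_j|f_j\rangle\langle f_j|$, with $K=0$ for a discarded round. If $f(\beta)=\mathbb E\,G_K(\beta)^2\ge f_0>0$ on the ball, then $\lceil3/(\epsilon^2f_0)\rceil$ rounds suffice.*

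*Proof.* Send the first system through the process. With $|\Omega\rangle=\sum_j|f_j\rangle|j\rangle$, measure the POVM $D(\zeta)|\Omega\rangle\langle\Omega|D(\zeta)^\dagger d\zeta$. Given $\alpha$, the outcome has density $P_K(\zeta-\alpha)$, so $\mathbb E[e_\beta(\zeta)\mid K]=\lambda(\beta)G_K(\beta)$. Hence $G_K(\beta)e_\beta(\zeta)/f(\beta)$ has mean $\lambda(\beta)$ and second absolute moment $1/f(\beta)$. Average over rounds and apply Chebyshev's inequality. ∎

By teleportation, a maximally entangled $\Psi$ provides any such state of no greater rank.

**Lemma 2** (Cutoff probes). *Fix $0<q<1$ and $\kappa'>0$. Set*
$$\bar n=\frac{q^2}{1-q^2}+\frac{\kappa'q}{(1+q)^2},\qquad S=g(\bar n),\qquad\ell=\lfloor\bar nM\rfloor.\tag{S4}$$
*There is $c_0>0$, independent of $M$, such that for $|\beta|^2\le\kappa'M$,*
$$G_{\Pi_\ell}(\beta)/\operatorname{Tr}\Pi_\ell\ \ge\ c_0M^{-1}e^{-M[\kappa'\nu_q-I_S(q)]}.$$

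*Proof.* Divide Eq. (S3) by $(1-u)(1-v)$. The coefficient of $u^\ell v^\ell$ in the quotient is $G_{\Pi_\ell}(\beta)$. Minus the derivative of the quotient in $|\beta|^2$ is Eq. (S3) for $M+1$ modes, which has nonnegative coefficients. So $G_{\Pi_\ell}$ is nonincreasing in $|\beta|^2$, and we may take $|\beta|^2=\kappa'M$.

Multiply the coefficient of $u^iv^j$ in Eq. (S3) by $q^{i+j}$ and normalize. This gives the law of a sum of $M$ i.i.d. vectors in $\mathbb Z^2$. Each has mean $(\bar n,\bar n)$, all moments finite, and positive mass at $(0,0)$, $(1,0)$ and $(0,1)$. By the lattice local limit theorem [16], for large $M$ such a sum takes each value within bounded distance of its mean with probability $\Omega(1/M)$. Keeping only the value $(\ell,\ell)$ gives
$$G_{\Pi_\ell}(\beta)\ge\Omega(1/M)\,q^{-2\ell}(1-q^2)^{-M}e^{-\kappa'\nu_qM}.$$
Now use $\ell\ge\bar nM-1$ and $\operatorname{Tr}\Pi_\ell\le e^{SM}$. The remaining finitely many $M$ are absorbed into $c_0$, because $G_{\Pi_\ell}(\beta)\ge e^{-|\beta|^2}$. ∎

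**Upper bound in Theorem 1.** Let $q$ attain the maximum in Eq. (3), and put $\kappa'=\min\{\kappa,1/(2\nu_q)\}$. For $S>0$ the maximum is interior. Since $\kappa\phi'(\kappa\nu_q)=2\kappa'$, stationarity is exactly Eq. (S4), and Lemma 2 applies. For $S=0$ we have $q=0$, and the conclusion of Lemma 2 holds with $\ell=0$.

If $\kappa'=\kappa$, use $K\propto\Pi_\ell$. Otherwise choose $b<1/2$ with $2\sqrt{b(1-b)}=\kappa'/\kappa$, and put $z=\sqrt{(1-b)/b}$. Conjugate $K$ by the Gaussian unitary that changes the argument of $G_K$ to
$$\beta'=z^{1/2}\operatorname{Re}U\beta+iz^{-1/2}\operatorname{Im}U\beta,$$
where $U\in U(M)$ is Haar random. Then $|\beta'|^2=|\beta|^2[zB+(1-B)/z]$ with $B\sim{\rm Beta}(M/2,M/2)$. For $\beta$ in the ball, $B\le b$ implies $|\beta'|^2\le\kappa'M$. Moreover,
$$\Pr[B\le b]\ge\frac{\int_0^b[t(1-t)]^{M/2-1}(1-2t)\,dt}{2^{1-M}\,\mathrm B(M/2,1/2)}\ge\frac{(\kappa'/\kappa)^M}{\pi M}.$$
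In both cases $2\kappa'\nu_q+\log(\kappa/\kappa')=\phi(\kappa\nu_q)$. Lemma 1 therefore applies with $f_0=c_0^2e^{-M\Phi}/(\pi M^3)$. ∎

**Upper bound in the Corollary.** Let $K_0=(1-q^2)^{M/2}q^{\hat n}$ with $q^2/(1-q^2)=\kappa M$. Then $\nu_q\le1/(4\kappa M)$, so $G_{K_0}\ge e^{-1/4}$ on the ball. Truncate $K_0$ to $\hat n\le64\kappa M^2$. By Markov's inequality this changes it by at most $1/8$ in Hilbert–Schmidt norm, and so changes $G$ by at most $1/4$. After normalization, $G\ge1/2$. Apply Lemma 1. ∎

**Upper bound in Theorem 2.** Put $J(x)=I_{g(x)}(\tanh r)$, the Cramér rate function of the TMSV photon number per mode. Fix $x'>x\ge\sinh^2r$. Both parties measure their total photon number, as in entanglement concentration [17]. By Stirling's formula, the result $\lceil x'M\rceil$ has probability $e^{-M[J(x')+o(1)]}$. It leaves a maximally entangled state of rank $e^{M[g(x')+o(1)]}$, which exceeds $e^{Mg(x)}$ for large $M$.

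On this result, run a round of the scheme of Theorem 1 with $S=g(x)$. Otherwise discard the round. Lemma 1 gives the exponent $\Phi(\kappa,g(x))+J(x')$. Let $x'\downarrow x$ and optimize over $x$. ∎

## III. Lower bound on sample complexity

### A. Hypothesis testing

Fix a round and the record preceding it. Refine all instruments into single Kraus operators and measure all leftover systems in a basis. This only gives the learner more data. Along a complete outcome $o$, the source's operators compose to one bounded map from its share of $\Psi$ to the $M$ modes. The receiver's operators compose to one bounded functional on those modes and its share. Therefore
$$\Pr[o\mid\alpha]=P_{K_o}(\alpha),\qquad\operatorname{rank}K_o\le\text{Schmidt rank of }\Psi.\tag{S5}$$
The trace-class operator $K_o=K_o(\Psi)$ is additive in $\Psi$. For any unnormalized resource vector $\Psi'$, we have $\sum_oP_{K_o(\Psi')}(\alpha)=\|\Psi'\|^2$.

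Let $\mathbb E_0$ denote the average over $p_0(\alpha)\propto e^{-2\sigma^2|\alpha|^2}$. The next identity absorbs this envelope without increasing ranks.

**Lemma 3.** *Let $0<\sigma^2<1/2$ and $\xi=\sqrt{1-4\sigma^4}$. There are linear maps $K\mapsto K_y$, $y\in\mathbb C^M$, that do not increase rank and satisfy*
$$\mathbb E_0[P_K\,e_{\xi\gamma}]=e^{2\sigma^2|\gamma|^2}\int G_{K_y}(\gamma)\,dy.\tag{S6}$$

*Proof.* Choose $q\in(0,1)$ with $\sigma^2=\nu_q/(1+\nu_q^2)$, and set $K_y=q^{\hat n}(\tau_yK)q^{\hat n}$. Write $E=q^{\hat n}D(\gamma)q^{\hat n}=\int b(\beta)D(\beta)\,d\beta$, where $b$ is given by Eq. (S2). Then $G_{K_y}(\gamma)$ is the Hilbert–Schmidt product of $K(\tau_{-y}E)$ with $(\tau_{-y}E)K$. Parseval's identity in $y$ gives
$$\int G_{K_y}(\gamma)\,dy=\int b(\beta)^2G_K(\beta)\,d\beta.$$
Completing the square,
$$b(\beta)^2=(1-q^2)^{-2M}e^{-2\sigma^2|\gamma|^2}e^{-|\beta-\xi\gamma|^2/2\sigma^2}.$$
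Insert Eq. (S1) and integrate over $\beta$. This gives Eq. (S6) up to a positive factor depending only on $\sigma$ and $M$, which we absorb into $K_y$. ∎

Setting $\gamma=0$ shows that
$$\sum_o\int\|K_{o,y}(\Psi')\|_2^2\,dy=\|\Psi'\|^2.\tag{S7}$$
For a probability density $\mu$ on the ball, put $\mathcal F(K)=\|G_K\|_{L^2(\mu)}^2/\|K\|_2^2$, with $\mathcal F(0)=0$.

**Lemma 4.** *If $\sum_o\int\mathcal F(K_{o,y})\,dy\le V$ for every round, record and $\sigma$, then a successful scheme has $N\ge1/(48\epsilon^2V)$.*

*Proof.* We play the game of Refs. [2,3]. Fix $\epsilon<\epsilon_0\le1/4$ and draw $\gamma\sim\mu$. Compare $p_0$ with
$$p_\pm=p_0\,(1\pm4\epsilon_0\operatorname{Im}e_{\xi\gamma}),$$
where the sign is uniform and fixed for all rounds.

At the query $\xi\gamma$, the characteristic functions of $p_\pm$ differ from that of $p_0$ by $2\epsilon_0(1-e^{-2\xi^2|\gamma|^2/\sigma^2})$ in modulus. As $\sigma\to0$, this exceeds $2\epsilon$ with $\mu$-probability $1-o(1)$. For such $\gamma$, success forces total variation distance (TVD) at least $1/3$ between the null record and the sign-averaged record.

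The likelihood ratio of a record is $\prod_{k=1}^N(1\pm x_k)$. Here $x_k=4\epsilon_0\operatorname{Im}\mathbb E_0[P_Ke_{\xi\gamma}]/\mathbb E_0P_K\in[-1,1]$, with $K$ the operator of the $k$th outcome. The sign average of the ratio is at least $\prod_k(1-x_k^2)^{1/2}\ge1-\sum_kx_k^2$. So the TVD is at most the null expectation of $\sum_kx_k^2$.

Lemma 3 and Cauchy–Schwarz give
$$\frac{\mathbb E_{\gamma}|\mathbb E_0[P_Ke_{\xi\gamma}]|^2}{\mathbb E_0P_K}\le e^{4\sigma^2\kappa M}\int\mathcal F(K_y)\,dy.$$
The null law does not depend on $\gamma$, so summing over outcomes and rounds yields
$$\tfrac13-o(1)\le16\epsilon_0^2\,e^{4\sigma^2\kappa M}NV.$$
Let $\sigma\to0$ and then $\epsilon_0\downarrow\epsilon$. ∎

### B. Bounded Schmidt rank

Put $Q_s(K)=\int e^{-s|\gamma|^2}|G_K(\gamma)|^2d\gamma$. The following bound is proved in Sec. IV.

**Proposition.** *If $\operatorname{rank}K\le e^{SM}$, then for all $s>0$ and $0\le q<1$,*
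$$Q_s(K)\le\Big(\frac{e^{2I_S(q)}}{s+2\nu_q}\Big)^M\|K\|_2^4.\tag{S8}$$

**Lower bounds in Theorem 1.** First take $\mu\propto e^{-|\gamma|^2/\kappa}$ on the ball. Its normalizing integral is at least $\kappa^M/2$, because the median of a gamma distribution is below its mean. Use Eq. (S8) with $s=1/\kappa$ and $q=\tanh r$. By Eqs. (S5) and (S7), Lemma 4 applies with $V=2(1+2\kappa e^{-2r})^{-M}$. This proves Eq. (2).

Next take $\mu$ uniform on the ball. For every $s>0$, its density there satisfies
$$\frac{M!}{(\kappa M)^M}\le e\sqrt M\,(e\kappa)^{-M}e^{s(\kappa M-|\gamma|^2)}.$$
Also $\sup_{s>0}\{\log[e\kappa(s+2\nu)]-s\kappa\}=\phi(\kappa\nu)$. Optimizing Eq. (S8) over $s$ and $q$ gives
$$\|G_K\|^2_{L^2(\mu)}\le e\sqrt M\,e^{-M\Phi(\kappa,S)}\|K\|_2^4\qquad(\operatorname{rank}K\le e^{SM}).\tag{S9}$$
Lemma 4 and $48e<131$ complete the proof. ∎

**Lower bound in the Corollary.** Since $e^{2r}\le4(\bar n+1)\le4e^S$, Eq. (2) gives $96\epsilon^2N\ge(1+\kappa e^{-S}/2)^M$. Polynomial $N$ forces $e^{-S}=O(M^{-1}\log M)$. ∎

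### C. Two-mode squeezed light

**Lower bound in Theorem 2.** Keep $\mu$ uniform. Fix $\delta>0$, put $x_j=\sinh^2r+j\delta$, and choose $h$ with $J(x_h)\ge\Phi^{\rm sq}$. For $0\le j\le h$, set
$$R_j=\lfloor e^{Mg(x_j)}\rfloor,\qquad v_j=e\sqrt M\,e^{-M\Phi(\kappa,g(x_j))}.$$
Also set $R_{-1}=0$, $R_{h+1}=\infty$ and $v_{h+1}=1$.

Given $K$, let $B_j$ keep the $R_j$ largest terms of its singular value decomposition, and let $K^{(j)}=B_j-B_{j-1}$. Operators with range in the closed range of $B_j$ form a linear space. On it, $\|G_Z\|_{L^2(\mu)}\le\sqrt{v_j}\|Z\|_2^2$, by Eq. (S9) for $j\le h$ and trivially for $j=h+1$. Polarization gives, on the same space,
$$\|\operatorname{Tr}[Z^\dagger\tau_\gamma Z']\|_{L^2(\mu)}\le2\sqrt{v_j}\,\|Z\|_2\|Z'\|_2.$$
Hence $\|G_{B_j}-G_{B_{j-1}}\|_{L^2(\mu)}\le4\sqrt{v_j}\|K^{(j)}\|_2\|K\|_2$. Summing over $j$ and using Cauchy–Schwarz,
$$\mathcal F(K)\le16(h+2)\sum_{j=0}^{h+1}v_j\|K^{(j)}\|_2^2.$$

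For $j\ge1$, let $\Psi'$ be the part of $\Psi$ with more than $x_{j-1}M$ photons on the source side. The rest has Schmidt rank at most $R_{j-1}$. The Eckart–Young theorem therefore gives $\|K_{o,y}^{(j)}\|_2\le\|K_{o,y}(\Psi')\|_2$. By Eq. (S7) and Chernoff's bound,
$$\sum_o\int\|K_{o,y}^{(j)}\|_2^2\,dy\le e^{-MJ(x_{j-1})}.$$
For $j=0$ the left side is at most $1=e^{-MJ(x_0)}$. Since $J'\le b_r:=-2\log\tanh r$, Lemma 4 applies with
$$V=16e(h+2)^2\sqrt M\,e^{-M(\Phi^{\rm sq}-b_r\delta)}.$$
Let $M\to\infty$ and then $\delta\to0$. ∎

**Comparison with the Bell exponent.** Apply Lemma 2 with $q=\tanh r$ and $\kappa'=\kappa$, and call its entropy parameter $S'$. Then $S'>g(\sinh^2r)$, so $I_{S'}(q)>0$. The resulting scheme has exponent at most $2u-2I_{S'}(q)$, and by Theorem 1 this is at least $\Phi(\kappa,S')$. Thus $\Phi^{\rm sq}\le2u-I_{S'}(q)<2u$.

Conversely, write $x=\sinh^2r'$ with $\Delta=r'-r\ge0$. Then
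$$\frac{dJ}{dr'}=2\sinh(2r')\int_r^{r'}\frac{2\,dt}{\sinh2t}\ge4\Delta,$$
so $J(x)\ge2\Delta^2$. If $u\le1/2$, taking $q=\tanh r'$ in Eq. (3) gives $\Phi(\kappa,g(x))\ge2ue^{-2\Delta}\ge2u(1-2\Delta)$. The sum of the two bounds is at least $2u(1-u)$. ∎

## IV. Proof of the Proposition

For $s>0$ and $1<p<2$, put $c=p-1$ and
$$\Gamma(t)=\frac{(1-t^p)^{4/p}}{(1-t^2)^2(s+2\nu_t)},\qquad\theta(x)=\frac{\tanh cx}{\tanh x},\quad\theta(0)=c.$$
By Eq. (S2), $\Gamma(t)$ is the value of $Q_s(K)/\|K\|_p^4$ at the one-mode operator $K=t^{\hat n}$. The function $\theta$ is even and lies in $(0,1)$. It increases strictly in $|x|$, because $(\log\theta)'=2c/\sinh2cx-2/\sinh2x>0$ for $x>0$.

**Lemma 5** (Thermal maximizers). *On $M$ modes, $Q_s(K)\le[\sup_{0<t<1}\Gamma(t)]^M\|K\|_p^4$ for every $K$ with $\|K\|_p<\infty$.*

### A. From Lemma 5 to the Proposition

Let $S>0$. It suffices to prove Eq. (S8) for a $q$ that minimizes its right side. Such a $q$ lies in $(0,1)$. With $u_t=\nu_t/(s+2\nu_t)$, stationarity reads $\bar n=q(q+u_q)/(1-q^2)$. Hence
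$$\frac{\bar n}{\bar n+1}=q\,\frac{q+u_q}{1+qu_q}=q^p$$
for a unique $p\in(1,2)$. For this $p$,
$$\frac t4(\log\Gamma)'(t)=\frac{t(t+u_t)}{1-t^2}-\frac{t^p}{1-t^p}.$$
This vanishes at $t=q$ and has the sign of $(t+u_t)/(1+tu_t)-t^c$. With $t=e^{-2x}$, that is the sign of
$$\theta(x)-\frac{s+\tanh x}{s+3\tanh x},$$
which increases strictly in $x$. So $\Gamma$ has its global maximum at $q$.

Hölder's inequality gives $\|K\|_p^4\le e^{(4/p-2)SM}\|K\|_2^4$. Since $S=-\log(1-q^p)-p\bar n\log q$,
$$\Gamma(q)\,e^{(4/p-2)S}=\frac{e^{2I_S(q)}}{s+2\nu_q}.$$
This proves Eq. (S8). For $S=0$ the strongest case is $q=0$, which follows by letting $S\downarrow0$ with $q=\tanh r$. ∎

### B. Proof of Lemma 5

*Step 1: a regularized maximizer.* For $\eta>0$, put $\mathcal DA=e^{-\eta\hat n}Ae^{-\eta\hat n}$. With $w=e^{-s|\gamma|^2}$, define
$$F(A,B)=\operatorname{Tr}[\mathcal DA\;\tau_\gamma\mathcal DB],\qquad T(A_1,A_2,A_3,A_4)=\int w\,F(A_1,A_2)F(A_3,A_4)\,d\gamma.$$
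As $\eta\to0$, $T(K^\dagger,K,K,K^\dagger)=Q_s(\mathcal DK)\to Q_s(K)$. So it suffices to bound the norm of $T$ with respect to $\|\cdot\|_p$. The form $T$ is invariant under the permutations $(12)(34)$, $(13)(24)$ and $(14)(23)$.

Singular value decompositions and Cauchy–Schwarz give
$$|F(A,B)|^2\le F(|A|,|B^\dagger|)\,F(|A^\dagger|,|B|).$$
The map $\int w\,\tau_\gamma\otimes\tau_\gamma\,d\gamma$ is positive semidefinite on Hilbert–Schmidt space, because $w$ is the convolution square of an even function. Thus, for $A,B\ge0$,
$$T(A,B,A,B)^2\le T(A,A,A,A)\,T(B,B,B,B).$$
Together with Hölder's inequality, these show that the norm of $T$ is the supremum of $T(K,K,K,K)$ over $K\ge0$ with $\|K\|_p\le1$. This set is weakly compact, and $\mathcal D$ is a compact map into the Hilbert–Schmidt class. Hence a maximizer $K$ exists, and $\|K\|_p=1$. In Steps 2–5 we rescale $T$ so that its norm is $1$.

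*Step 2: first variation.* The equality case of Hölder's inequality gives
$$T(V,K,K,K)=\operatorname{Tr}[VK^c],\qquad K^c\propto\mathcal D\!\int w\,F(K,K)\,\tau_\gamma\mathcal DK\,d\gamma.\tag{S10}$$
The integral is trace class. So for each annihilation operator $a$, the operators $aK^c$, $K^ca$, $aK=aK^cK^{1-c}$ and $Ka$ are trace class.

Also, $K$ is injective. Suppose $K\varphi=0$, and let $\psi$ be a top eigenvector. By Eq. (S10), $\langle e^{-\eta\hat n}\varphi|D(\gamma)|e^{-\eta\hat n}\psi\rangle=0$ near $\gamma=0$, where $F(K,K)>0$. This function is real analytic, so it vanishes everywhere. Plancherel's identity then gives $\varphi=0$.

We now use an eigenbasis of $K$, with eigenvalues $k_i>0$. Its vectors lie in the range of $e^{-\eta\hat n}$.

*Step 3: second variation.* Let $\chi$ range over the four sign patterns $(1,\chi_2,\chi_3,\chi_4)$ with $\chi_2\chi_3\chi_4=1$. Define real symmetric forms
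$$T_\chi(V,U)=\operatorname{Re}\big[\chi_2T(V^\dagger,U,K,K)+\chi_3T(V^\dagger,K,U,K)+\chi_4T(V^\dagger,K,K,U)\big],$$
$$H^\pm(V,U)=\operatorname{Re}\sum_{ij}H^\pm_{ij}\bar V_{ij}U_{ij},\qquad H^\pm_{ij}=\frac{k_i^c\pm k_j^c}{k_i\pm k_j},$$
where $H^-_{ij}=ck_i^{c-1}$ if $k_i=k_j$. Note that $\sum_\chi T_\chi=0$. Also $H^-_{ij}=\theta(x_{ij})H^+_{ij}$, with $x_{ij}=\frac12\log(k_i/k_j)$.

Let $V$ be a finite Hermitian matrix with $\operatorname{Tr}K^cV=0$. For real $z\to0$, second-order perturbation theory gives
$$\|K+zV\|_p=1+\tfrac{z^2}2H^-(V,V)+o(z^2),\qquad\|K+izV\|_p=1+\tfrac{z^2}2H^+(V,V)+o(z^2).$$
For the second formula, expand $\operatorname{Tr}(K^2+iz[K,V]+z^2V^2)^{p/2}$. On the other hand, at $A_i=K+z\chi_iV$ with complex $z$, the form $T$ equals $1+2z^2T_\chi(V,V)+O(z^3)$. Since $T$ has norm $1$, taking $z$ real and then imaginary gives
$$-H^+(V,V)\le T_\chi(V,V)\le H^-(V,V).\tag{S11}$$

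Writing $V=V_1+iV_2$ with Hermitian $V_1,V_2$ extends this to non-Hermitian $V$. Truncation extends it to all Hilbert–Schmidt $V$ with $\operatorname{Tr}K^cV=0$ and $H^+(V,V)<\infty$. A vanishing correction to $V_{11}$ preserves the trace condition along the truncations.

*Step 4: identities from the Gaussian kernel.* Fix a mode, with annihilation operator $a$ and coordinate $\gamma_a$. Put $\mathsf xA=Aa-aA$ and $\mathsf yA=Aa+aA$. A subscript will indicate the argument acted on. From $\tau_\gamma a=a-\gamma_a$, the undamped function $F_0(A,B)=\operatorname{Tr}[A\tau_\gamma B]$ satisfies, on the range of $\mathcal D$,
$$\mathsf x_2F_0=-\mathsf x_1F_0=\partial F_0/\partial\bar\gamma_a,\qquad(\mathsf y_1-\mathsf y_2)F_0=2\gamma_aF_0.$$
So $\int wF_0F_0\,d\gamma$ is annihilated by $\sum_i\chi_i\mathsf z_i$, where

- $\mathsf z=\mathsf x$ for $\chi=(+,+,+,+)$ and $(+,+,-,-)$;
- $\mathsf z=\mathsf y$ for $\chi=(+,-,-,+)$;
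- $\mathsf z=\mathsf x+\frac s2\mathsf y$ for $\chi=(+,-,+,-)$, by integration by parts.

Moreover,
$$\mathsf x\mathcal D=\mathcal D(\mathsf x\cosh\eta+\mathsf y\sinh\eta),\qquad \mathsf y\mathcal D=\mathcal D(\mathsf x\sinh\eta+\mathsf y\cosh\eta).$$
Hence for each $\chi$ there is $b_\chi>0$ with
$$\sum_{i=1}^4\chi_i(\mathsf x_i+b_\chi\mathsf y_i)\,T=0.\tag{S12}$$

Let $X=\mathsf xK$ and $Y=\mathsf yK$, so that $X_{ij}=(k_i-k_j)a_{ij}$ and $Y_{ij}=(k_i+k_j)a_{ij}$. Then
$$(\mathsf xK^c)_{ij}=H^-_{ij}X_{ij},\qquad(\mathsf yK^c)_{ij}=H^+_{ij}Y_{ij}.$$
In particular, $H^+(X,X)\le H^+(Y,Y)=\operatorname{Tr}[Y^\dagger\mathsf yK^c]<\infty$. Since $X_{ii}=0$, we have $\operatorname{Tr}K^cX=0$. Equation (S12) at $(K,K,K,K)$ with all signs positive then gives $\operatorname{Tr}K^cY=0$. Thus Eq. (S11) holds on the real span of $X$ and $Y$.

Now evaluate Eq. (S12) at $(V^\dagger,K,K,K)$, with $V$ a finite matrix, and use Eq. (S10) for the first term. This yields
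$$T_\chi(V,X+b_\chi Y)=H^-(V,X)-b_\chi H^+(V,Y).\tag{S13}$$
By continuity, the identity holds for all Hilbert–Schmidt $V$.

*Step 5: $X$ and $Y$ are proportional.* Suppose they are linearly independent over $\mathbb R$. Regard
$$L=\tfrac12(H^++H^-),\qquad B_\chi=T_\chi+\tfrac12(H^+-H^-)$$
as $2\times2$ matrices in the basis $(X,Y)$. Then $L$ is positive definite, and Eqs. (S11) and (S13) become
$$-L\le B_\chi\le L,\qquad B_\chi\binom1{b_\chi}=L\binom1{-b_\chi}.$$
The second relation excludes $B_\chi=\pm L$. The first then forces $\det B_\chi<\det L$. Write $B=B_\chi$. Eliminating $b_\chi$ from the second relation gives
$$(L_{XX}-B_{XX})(L_{YY}+B_{YY})=L_{XY}^2-B_{XY}^2,$$
and therefore
$$B_{XX}L_{YY}-L_{XX}B_{YY}=\det L-\det B>0.$$
The left side is linear in $B$. Averaging over $\chi$ removes $T_\chi$ and leaves
$$H^+_{XX}H^-_{YY}>H^-_{XX}H^+_{YY}.$$
Let $\langle\cdot\rangle$ denote the average over $(i,j)$ with weights proportional to $H^+_{ij}|Y_{ij}|^2$. Since $X_{ij}=\tanh(x_{ij})Y_{ij}$, the last inequality reads
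$$\langle\tanh^2x\rangle\langle\theta(x)\rangle>\langle\theta(x)\tanh^2x\rangle.$$
Both functions increase in $|x|$, so this contradicts Chebyshev's association inequality.

*Step 6: conclusion.* We have $Y\ne0$, because $K$ is injective and $a\neq0$. Hence $X=\rho Y$ for a real $\rho$, and $|\rho|<1$ because $|k_i-k_j|<k_i+k_j$. This holds for every mode $j$, so $a_jK=q_jKa_j$ with $q_j>0$.

It follows that $K|0\rangle\propto|0\rangle$. The adjoint relation $Ka_j^\dagger=q_ja_j^\dagger K$ then gives $K\propto\bigotimes_jq_j^{\hat n_j}$, and compactness gives $q_j<1$. Thus $\mathcal DK\propto\bigotimes_jt_j^{\hat n_j}$ with $t_j=e^{-2\eta}q_j$. The norm of $T$ before rescaling is
$$Q_s(\mathcal DK)=\|\mathcal DK\|_p^4\prod_{j=1}^M\Gamma(t_j)\le\Big[\sup_{0<t<1}\Gamma(t)\Big]^M.$$
This proves Lemma 5, and with it the Proposition, the Corollary and Theorems 1 and 2. ∎
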